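# The Dual Active Set Algorithm and Convergence without Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We modify the iterative Dual Active Set Algorithm through a new stopping criterion and a safeguard on the size of the multiplier. The Lagrangian is assumed only to be continuously differentiable, concave in the multiplier, and strictly convex and coercive in the primal variable. If the subproblem solver drives gradients to zero, then the dual values tend to the optimal value. When a dual solution exists, there are finitely many outer iterations, and the entire dual sequence converges to a solution provided that the solver's own iterates converge.

## 1 Introduction

The Dual Active Set Algorithm (DASA) solves a max-min problem with bounds on the primal variable through a series of unconstrained dual subproblems. Hager proved finite convergence when the subproblems are solved exactly [7], and he analyzed their iterative solution in [8]. The main theorem of [8] states that convergent subsequences of the iterates approach solutions. It requires a twice continuously differentiable Lagrangian, uniform strong convexity in the primal variable, and a compact level set of the dual function.

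Here we dispense with all three requirements and strengthen the conclusion. Our Lagrangian is continuously differentiable, concave in the multiplier, and strictly convex and coercive in the primal variable. We make two changes to the algorithm: a new stopping criterion, and a penalty outside a ball whose radius is adjusted automatically.

For any subproblem solver that drives gradients to zero, the dual values then tend to the optimal value, even if it is unattained or infinite (Theorem 4.1). If a solution of norm $d$ exists, there are $O(2^n\log(2+d))$ outer iterations for a fixed initial radius, where $n$ is the number of bounds. In that case, if the solver's iterates converge, the entire dual sequence converges to a solution, and the error in the dual value is eventually at most the solver's error. The new stopping criterion alone gives convergence of the values under either uniform strong convexity or compactness, for solvers that satisfy a weighted gradient condition (Theorem 3.1).

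For the unmodified algorithm, we show that our smoothness and convexity assumptions suffice when the level set is compact. We also show that compactness is unnecessary for feasible, linearly constrained, strongly convex problems (Theorem 6.1). In general, however, the steps permitted in [8] can produce a divergent sequence with compactness, and a wrong limiting value without it (Proposition 6.2).

Earlier work on active set methods that eventually stop restarting includes that of Hager and Zhang. They treat projection onto a polyhedron in [11], and nonlinear objectives under nondegeneracy or a strong second-order condition in [9, 10]. The idea of leaving an unfinished subproblem once a return to it can be excluded is due to Friedlander and Martínez [5, 6], who maximize a concave function with Lipschitz gradient over a box. Our count of outer iterations uses their idea, but with a test that needs neither a Lipschitz gradient nor a bounded domain. Doubling a radius is a standard device, and the weight $1+\|\nu\|$ used below comes from Cerami's condition in critical point theory. Some assumption on the solver is needed for convergence of the entire sequence, since even steepest descent with exact line search can fail to converge on a smooth, coercive, convex function [3].

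## 2 DASA with inexact subproblems

The problem is

$$\max_{\lambda}\ \min_{x\ge 0}\ \mathcal L(\lambda,x),\tag{2.1}$$

where $\mathcal L:\mathbf R^m\times\mathbf R^n\to\mathbf R$. The following assumption is in force throughout.

**(H)** $\mathcal L$ is continuously differentiable, $\mathcal L(\cdot,x)$ is concave for each $x$, and $\mathcal L(\lambda,\cdot)$ is strictly convex and coercive for each $\lambda$.

Gradients are column vectors, norms are Euclidean, and $t_+=\max\{t,0\}$. For $B\subset\{1,\dots,n\}$, define

$$\mathcal L_B(\lambda)=\min_{x_B\ge0}\mathcal L(\lambda,x)\quad\text{and}\quad\mathcal L^0_B(\lambda)=\min_{x_B=0}\mathcal L(\lambda,x),$$

and let $x(\lambda,B)$ be the unique minimizer in the first problem. When $B=\{1,\dots,n\}$, we write $x(\lambda)$ for this minimizer and $\mathcal L(\lambda)$ for the dual function $\mathcal L_B(\lambda)$. Thus $\mathcal L_B\le\mathcal L$ and $\mathcal L_B\le\mathcal L_B^0$. A *solution* is a maximizer of the dual function. We set

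$$\mathcal L^*=\sup_\lambda\mathcal L(\lambda)\quad\text{and}\quad\Phi(x)=\sup_\lambda\mathcal L(\lambda,x),$$

so that $\Phi(x)\ge\mathcal L^*$ for $x\ge0$. Two further conditions will be invoked only where stated.

**(U)** For some $\alpha>0$ and all $\lambda,x,y$,
$$(\nabla_x\mathcal L(\lambda,y)-\nabla_x\mathcal L(\lambda,x))^{\mathsf T}(y-x)\ge\alpha\|y-x\|^2.$$

**(C)** The level set $\mathcal S=\{\lambda:\mathcal L(\lambda)\ge\mathcal L(\lambda_0)\}$ of the starting guess $\lambda_0$ is compact.

Outer iteration $k$ has the following form.

**Iterative DASA**

- **Dual initialization:** Put $j=0$, $\nu_0=\lambda_k$, and $B_0=\{i:x_i(\lambda_k)=0\}$.
- **Convergence test:** Stop if $\nabla\mathcal L(\nu_j)=0$.
- **Dual subiteration:** Obtain a trial point $\omega_j$ from the subproblem solver, and let $\nu_{j+1}$ maximize $\mathcal L_{B_j}$ on the segment $[\nu_j,\omega_j]$.
- **Constraint deletion:** With $y=x(\nu_{j+1},B_j)$, put
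$$B_{j+1}=\{i\in B_j:y_i=0,\ (\nabla_x\mathcal L(\nu_{j+1},y))_i>0\}.$$
- **Stopping criterion:** If the criterion holds at $(\nu,B)=(\nu_{j+1},B_{j+1})$, begin outer iteration $k+1$ from $\lambda_{k+1}=\nu_{j+1}$. Otherwise increase $j$ by one and return to the convergence test.

In the *original algorithm* of [8], $\omega_0$ maximizes $\mathcal L_{B_0}$ on the ray from $\lambda_k$ along $\nabla\mathcal L(\lambda_k)$. The later trial points are any points with $\mathcal L^0_{B_j}(\omega_j)\ge\mathcal L^0_{B_j}(\nu_j)$. The criterion is

$$\|\nabla\mathcal L_B(\nu)\|\le\theta\|\nabla\mathcal L(\nu)\|,\qquad\theta\in(0,1),\tag{2.2}$$

and it is assumed that $\nabla\mathcal L_{B_j}(\nu_j)\to0$ in an infinite outer iteration. The result to be improved is [8, Theorem 3.1]:

**Theorem 2.1** *If $\mathcal L$ is twice continuously differentiable and* (H), (U), *and* (C) *hold, then the iterates of the original algorithm remain in $\mathcal S$, and their cluster points are solutions.*

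By a *pair* we mean any $(\nu,B)=(\nu_j,B_j)$ produced by the algorithm, including the last one of an outer iteration. Its *value* is $\mathcal L_B(\nu)$. Limits written without an index run over all pairs, in the order produced. Parts (a) and (b) of the next lemma adapt facts used in [7, 8].

**Lemma 2.2** *Assume* (H).

(a) *The map $x(\cdot,B)$ is continuous. The functions $\mathcal L_B$ and $\mathcal L^0_B$ are concave and continuously differentiable, and $\nabla\mathcal L_B(\lambda)=\nabla_\lambda\mathcal L(\lambda,x(\lambda,B))$.*

(b) *At each pair $(\nu,B)$, the functions $\mathcal L_B$ and $\mathcal L_B^0$ have the same value and gradient. The values of the pairs are nondecreasing, and outer iteration $k$ starts with value $\mathcal L(\lambda_k)$ and gradient $\nabla\mathcal L(\lambda_k)$.*

(c) *If $B_{j+1}=B_j=B$, then $\mathcal L_B=\mathcal L_B^0$ near $\nu_{j+1}$, and $\nu_{j+1}$ maximizes $\mathcal L_B^0$ on $[\nu_j,\omega_j]$.*

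(d) *If $\lambda^*$ is a solution, then $x(\lambda^*)$ is the unique minimizer $x^*$ of $\Phi$ over $x\ge0$, and $\Phi(x^*)=\mathcal L^*$.*

**Proof** (a) Let $X$ be either constraint set, let $y_\lambda$ minimize $\mathcal L(\lambda,\cdot)$ on $X$, and let $\eta>0$. We have $\mathcal L(\lambda,x)>\mathcal L(\lambda,y_\lambda)$ on the compact set $\{x\in X:\|x-y_\lambda\|=\eta\}$. Hence $\mathcal L(\pi,x)>\mathcal L(\pi,y_\lambda)$ there for $\pi$ near $\lambda$, and convexity gives $\|y_\pi-y_\lambda\|<\eta$. An infimum of concave functions is concave. Differentiability and the gradient formula follow from

$$\nabla_\lambda\mathcal L(\pi,y_\pi)^{\mathsf T}(\pi-\lambda)\le\mathcal L(\pi,y_\pi)-\mathcal L(\lambda,y_\lambda)\le\nabla_\lambda\mathcal L(\lambda,y_\lambda)^{\mathsf T}(\pi-\lambda).$$

(b) The point $x(\lambda_k)$ satisfies the optimality conditions for both $\mathcal L_{B_0}(\lambda_k)$ and $\mathcal L^0_{B_0}(\lambda_k)$. Only bounds with zero multiplier are deleted, so $x(\nu_{j+1},B_j)$ satisfies those for both $\mathcal L_{B_{j+1}}(\nu_{j+1})$ and $\mathcal L^0_{B_{j+1}}(\nu_{j+1})$. This proves the equalities. Monotonicity follows from

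$$\mathcal L_{B_j}(\nu_j)\le\mathcal L_{B_j}(\nu_{j+1})=\mathcal L_{B_{j+1}}(\nu_{j+1})\le\mathcal L(\nu_{j+1}).$$

(c) The multipliers of the bounds in $B$ are positive at $\nu_{j+1}$, and by (a) they remain positive nearby. There $x(\lambda,B)_B=0$, and so $\mathcal L_B=\mathcal L_B^0$. Thus $\nu_{j+1}$ is a local maximizer of the concave function $\mathcal L_B^0$ on the segment, and hence a global one.

(d) Since $\nabla_\lambda\mathcal L(\lambda^*,x(\lambda^*))=0$, we have $\Phi(x(\lambda^*))=\mathcal L^*$. Every other $x\ge0$ has $\Phi(x)\ge\mathcal L(\lambda^*,x)>\mathcal L^*$. □

## 3 DASA with a gap criterion

Given numbers $r_k\ge1$, for example $r_k=2^k$, we replace (2.2) by

$$(r_k+\|\nu\|)\,\|\nabla\mathcal L_B(\nu)\|<\mathcal L(\nu)-\mathcal L_B(\nu).\tag{3.1}$$

The right side is the immediate gain from starting a new outer iteration. The left side bounds what can still be gained by maximizing $\mathcal L_B$ over the ball of radius $r_k$. Like (2.2), the test is evaluated from $x(\nu)$ and $x(\nu,B)$. The only requirement on the trial points is the following.

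**(M)** If an outer iteration is infinite and its values are bounded, then
$$\liminf_{j\to\infty}\,(1+\|\nu_j\|)\|\nabla\mathcal L_{B_j}(\nu_j)\|=0.$$

Under (C) all subiterates lie in $\mathcal S$, so (M) follows from the assumption on the solver in [8].

**Theorem 3.1** *Assume* (H), (M), *and at least one of* (U) *and* (C). *The iterative DASA with criterion* (3.1) *has the following properties.*

(a) *Either it stops at a solution, or $\mathcal L(\nu)\to\mathcal L^*$. In the second case, if $\mathcal L^*<\infty$, then $\Phi$ has a unique minimizer $x^*$ over $x\ge0$, and $x(\nu)\to x^*$.*

(b) *Suppose that each $\mathcal L_B$ which takes a value at least $\mathcal L(\lambda_0)$ has a maximizer of norm at most $\rho$. Then there are at most $2^n+\#\{k:r_k<\rho\}$ outer iterations. Under* (C), *this applies with $\rho=\max_{\lambda\in\mathcal S}\|\lambda\|$.*

(c) *Suppose that $\mathcal L^*<\infty$ and that some outer iteration is infinite, with $B_j=B$ for $j\ge J$. Then*

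$$\mathcal L^*-\mathcal L(\nu_{j+1})\le\sup\mathcal L_B^0-\mathcal L_B^0(\omega_j),\qquad j\ge J.\tag{3.2}$$

*If in addition the $\omega_j$ converge, then the $\nu_j$ converge to a solution.*

**Proof** The argument has six steps. In II–IV and VI the run is infinite, and $V\le\mathcal L^*$ denotes the limit of the values. Since $\mathcal L_B\le\mathcal L$, the first assertion of (a) follows from $V=\mathcal L^*$. This is clear when $V=\infty$, so we assume $V<\infty$.

I. *An upper bound for $\mathcal L_B$*:
Let $y=x(\nu,B)$. By concavity and Lemma 2.2(a), every $z\in\mathbf R^m$ satisfies

$$\mathcal L_B(z)\le\mathcal L(z,y)\le\mathcal L_B(\nu)+(\|z\|+\|\nu\|)\|\nabla\mathcal L_B(\nu)\|.\tag{3.3}$$

II. *A subsequence with small gap and small gradient*:
We claim that along a subsequence of pairs with a fixed set $B$,

$$\mathcal L(\nu)-\mathcal L_B(\nu)\to0\quad\text{and}\quad(1+\|\nu\|)\|\nabla\mathcal L_B(\nu)\|\to0.\tag{3.4}$$

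If there are infinitely many outer iterations, take their last pairs. At the last pair of iteration $k$, the gap is at most $\mathcal L(\lambda_{k+1})-\mathcal L(\lambda_k)$, which tends to zero. The second limit then follows from (3.1).

Otherwise some outer iteration $k$ is infinite, and (M) gives the second limit along a subsequence. The first follows because (3.1) fails and $r_k$ is fixed. In both cases we pass to a further subsequence to fix $B$.

III. *Proof of* (a) *under* (C):
Let $\bar\lambda\in\mathcal S$ be a cluster point of the subsequence in II. Then $\mathcal L(\bar\lambda)=\mathcal L_B(\bar\lambda)=V$ and $\nabla\mathcal L_B(\bar\lambda)=0$. The nonnegative function $\mathcal L-\mathcal L_B$ vanishes at $\bar\lambda$, and hence so does its gradient. Thus $\nabla\mathcal L(\bar\lambda)=0$ and $V=\mathcal L^*$. Every cluster point of the bounded sequence of subiterates is therefore a solution. By Lemma 2.2(a) and (d), $x(\nu)\to x^*$.

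IV. *Proof of* (a) *under* (U):
Strong convexity and the optimality of $x(\nu,B)$ give

$$\frac\alpha2\|x-x(\nu,B)\|^2\le\mathcal L(\nu,x)-\mathcal L_B(\nu)\quad\text{whenever }x_B\ge0.\tag{3.5}$$

Consider $y=x(\nu,B)$ along the subsequence in II. By (3.3) and (3.4), $\limsup\mathcal L(z,y)\le V$ for each fixed $z$. Coercivity of $\mathcal L(0,\cdot)$ shows that the points $y$ are bounded. Let $x^*$ be one of their cluster points.

Taking $x=x(\nu)$ in (3.5) gives $\|x(\nu)-y\|\to0$, so $x^*\ge0$. Also $\mathcal L(z,x^*)\le V$ for every $z$. Therefore

$$\mathcal L^*\le\Phi(x^*)\le V\le\mathcal L^*.$$

Hence $V=\mathcal L^*$, and $x^*$ minimizes $\Phi$ over $x\ge0$. For any such minimizer $x$ and any subiterate $\nu$, (3.5) with $B=\{1,\dots,n\}$ yields

$$\frac\alpha2\|x-x(\nu)\|^2\le\mathcal L^*-\mathcal L(\nu).\tag{3.6}$$

This proves both uniqueness and $x(\nu)\to x^*$.

V. *The number of outer iterations*:
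Suppose that iteration $k$ ends through (3.1) at $(\nu,B)$, and that $r_k\ge\rho$. Since $\mathcal L_B(\nu)\ge\mathcal L(\lambda_0)$, we may insert in (3.3) a maximizer $z$ of $\mathcal L_B$ with $\|z\|\le\rho$. Then (3.1) gives

$$\max\mathcal L_B<\mathcal L(\nu)=\mathcal L(\lambda_{k+1}).$$

All later pairs have value at least $\mathcal L(\lambda_{k+1})$, so $B$ never occurs again. Moreover, (3.1) cannot hold for $B=\{1,\dots,n\}$. At most $2^n-1$ iterations with $r_k\ge\rho$ can therefore end through (3.1), which proves the bound. This step does not use (M).

Under (C), the set where $\mathcal L_B\ge\mathcal L(\lambda_0)$ is a closed subset of $\mathcal S$. If it is nonempty, it contains a maximizer of $\mathcal L_B$.

VI. *The last outer iteration*:
By Lemma 2.2(b), $\sup\mathcal L_B^0\ge V=\mathcal L^*$. By Lemma 2.2(b) and (c),
$$\mathcal L(\nu_{j+1})\ge\mathcal L_B^0(\nu_{j+1})\ge\mathcal L_B^0(\omega_j),\qquad j\ge J.$$
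These inequalities give (3.2).

Now suppose $\omega_j\to\omega$, and write $\nu_{j+1}=(1-\tau_j)\nu_j+\tau_j\omega_j$ with $\tau_j\in[0,1]$. The $\nu_j$ lie in the convex hull of $\nu_0$ and the $\omega_j$, so they are bounded. If $\sum\tau_j<\infty$, then $\sum\|\nu_{j+1}-\nu_j\|<\infty$, and the $\nu_j$ converge. If $\sum\tau_j=\infty$, then for each $\eta>0$ and all large $j$,

$$(\|\nu_{j+1}-\omega\|-\eta)_+\le(1-\tau_j)(\|\nu_j-\omega\|-\eta)_+,$$

and hence $\nu_j\to\omega$. In either case the limit is a solution by (a). □

We next identify solvers to which the theorem applies. The distance estimate in the proof of (a) is the quasi-Fejér argument of [4, 13].

**Lemma 3.2** *Assume* (H). *Consider an infinite outer iteration with $B_j=B$ for $j\ge J$, and put $G=\mathcal L_B^0$ and $g_j=\nabla G(\nu_j)$.*

(a) *Suppose $\omega_j=\nu_j+s_jg_j$ for $j\ge J$, where $s_j$ is the largest of $1,\frac12,\frac14,\dots$ for which $G(\omega_j)\ge G(\nu_j)+\frac12s_j\|g_j\|^2$. Then* (M) *holds. If $\mathcal L_B$ has a maximizer, the $\omega_j$ converge.*

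(b) *If the $\omega_j$ converge to a maximizer of $G$, then* (M) *holds.*

**Proof** (a) Suppose the values are bounded. Since $G(\nu_{j+1})\ge G(\omega_j)$, we have $\sum s_j\|g_j\|^2<\infty$. If (M) fails, it follows that
$$\sum\frac{s_j\|g_j\|}{1+\|\nu_j\|}<\infty.$$
Because $\|\nu_{j+1}-\nu_j\|\le s_j\|g_j\|$, the sequence $\log(1+\|\nu_j\|)$ is then bounded. Consequently $\|g_j\|$ is bounded above and away from zero, and $s_j\to0$. Rejection of the step $2s_j$, together with concavity, gives
$$\nabla G(\nu_j+2s_jg_j)^{\mathsf T}g_j<\tfrac12\|g_j\|^2.$$
This contradicts the uniform continuity of $\nabla G$ on bounded sets, so (M) holds.

Suppose that $\mathcal L_B$ has a maximizer. Then the values are bounded, and (M) and concavity imply $G(\nu_j)\to\sup G$. As $G\ge\mathcal L_B$ with equality at the $\nu_j$, a maximizer of $\mathcal L_B$ also maximizes $G$. Every maximizer $z$ of $G$ satisfies $g_j^{\mathsf T}(z-\nu_j)\ge0$, so

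$$\|\nu_{j+1}-z\|^2\le\|\nu_j-z\|^2+s_j\|g_j\|^2.$$

Thus $\|\nu_j-z\|$ converges. The $\nu_j$ have a cluster point, which maximizes $G$, and taking it as $z$ shows that they converge. Finally, $\omega_j-\nu_j\to0$.

(b) The $\nu_j$ converge by the averaging argument in step VI, which does not use (M). Their limit maximizes $G$ since $G(\nu_{j+1})\ge G(\omega_j)$. Hence $g_j\to0$. □

The existence of a solution does not by itself make the subiterates converge. For this and later examples, take $n=1$ and

$$\mathcal L(\lambda,x)=\tfrac12x^2-px-\psi(\lambda),\tag{3.7}$$

where $p$ is the first component of $\lambda$, and $\psi$ is convex and twice continuously differentiable. Then (H) and (U) hold, and

$$\phi:=-\mathcal L_{\{1\}}=\psi+\tfrac12p_+^2,\qquad\phi_\emptyset:=-\mathcal L_\emptyset=-\mathcal L^0_\emptyset=\psi+\tfrac12p^2,\qquad-\mathcal L^0_{\{1\}}=\psi.$$

The bound survives constraint deletion exactly when $p<0$.

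**Example 3.3** Let $\lambda=(p,q)$ and $\psi=(p+e^{-q})_+^3$, so that $(-1,0)$ is a solution. Start from $(1,0)$, where $B_0=\emptyset$, and use

$$\omega_j=(-3v^2,\,-\log(v+3v^2)),\qquad v=1/(j+3).$$

Then $\nabla\phi_\emptyset(\omega_j)=(0,-3v^3-9v^4)$. Since $q$ increases in each step, $\nu_{j+1}=\omega_j$. The gap at $\omega_j$ is $\frac92v^4$, so (3.1) never holds. Condition (M) is satisfied, yet $\|\nu_j\|\to\infty$.

## 4 DASA with radius control

To prevent the escape seen in Example 3.3, we use the convex penalty
$$P_R(\lambda)=\tfrac12(\|\lambda\|-R)_+^2,$$
whose gradient is Lipschitz with constant 1. The computation is divided into stages. The first has starting point $\pi=\lambda_0$ and any radius $R=R_0>\|\lambda_0\|$.

**Iterative DASA with radius control**

- **Stage:** Starting from $\pi$, apply the iterative DASA to the Lagrangian $\mathcal L(\lambda,x)-P_R(\lambda)$, using criterion (3.1) with $r_k=1+3R+2\|\nabla\mathcal L(\pi)\|$.
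- **Radius test:** As soon as a subiterate $\nu$ is computed, check whether the unpenalized dual function satisfies
$$\nabla\mathcal L(\nu)^{\mathsf T}\nu>R\,\|\nabla\mathcal L(\nu)\|.\tag{4.1}$$
If so, begin a new stage with $\pi=\nu$ and $R=2\|\nu\|$.

**Theorem 4.1** *Assume* (H), *and suppose that $\liminf_j\|\nabla(\mathcal L_{B_j}-P_R)(\nu_j)\|=0$ in any infinite outer iteration. The iterative DASA with radius control has the following properties.*

(a) *Either it stops at a solution, or $\mathcal L(\nu)\to\mathcal L^*$. If there is no solution, then $\|\nu\|\to\infty$.*

(b) *If there is a solution of norm $d$, the total number of outer iterations is at most*
$$2^n\left(1+\left\lceil\log_2\max\{1,d/R_0\}\right\rceil\right).$$

(c) *Suppose that there is a solution and the run is infinite. Then the subiterates are bounded, their cluster points are solutions, and $x(\nu)\to x^*$. Let $G=\mathcal L_B^0-P_R$ for the final $B$ and $R$. For all large $j$ in the last outer iteration,*
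$$\mathcal L^*-\mathcal L(\nu_{j+1})\le\max G-G(\omega_j).\tag{4.2}$$
*If the $\omega_j$ of that iteration converge, then the entire sequence of subiterates converges to a solution.*

**Proof** There are four steps.

I. *A single stage*:
The penalized Lagrangian satisfies (H) and has the same minimizers $x(\lambda,B)$. Its dual function is $\mathcal L-P_R$, which equals $\mathcal L(\pi)$ at $\pi$. Put $\gamma=\|\nabla\mathcal L(\pi)\|$. If $\lambda$ lies in the level set of $\pi$ and $t=\|\lambda\|-R>0$, concavity gives

$$\tfrac12t^2\le\mathcal L(\lambda)-\mathcal L(\pi)\le\gamma(t+2R).$$

Hence $t\le2\gamma+2R$, and the level set lies in the ball of radius $3R+2\gamma<r_k$. Thus (C) and (M) hold for the penalized problem. By step V of the proof of Theorem 3.1, a stage contains at most $2^n$ outer iterations.

II. *The end of a stage*:
If (4.1) holds, then $\|\nu\|>R$, so the radius more than doubles. Moreover,

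$$\mathcal L(z)\le\mathcal L(\nu)+\nabla\mathcal L(\nu)^{\mathsf T}(z-\nu)<\mathcal L(\nu)\quad\text{whenever }\|z\|\le R.\tag{4.3}$$

If there is a solution of norm $d$, then (4.1) cannot hold once $R\ge d$. There are then at most $1+\lceil\log_2\max\{1,d/R_0\}\rceil$ stages, and (b) follows from I.

III. *Finitely many stages*:
Let $R$ be the last radius. Suppose that $\bar\lambda$ maximizes $\mathcal L-P_R$ and $\|\bar\lambda\|>R$. Then

$$\nabla\mathcal L(\bar\lambda)=(\|\bar\lambda\|-R)\,\bar\lambda/\|\bar\lambda\|,$$

so (4.1) holds at $\bar\lambda$ and, by continuity, near it. Such a point is neither a subiterate of the last stage nor a cluster point of these subiterates. On the other hand, a maximizer of $\mathcal L-P_R$ with norm at most $R$ satisfies $\nabla\mathcal L=0$. In particular, the algorithm can stop only at a solution.

If the run is infinite, Theorem 3.1(a) and step I show that the subiterates are bounded and that their cluster points maximize $\mathcal L-P_R$. These points are therefore solutions of norm at most $R$. It follows that $\max(\mathcal L-P_R)=\mathcal L^*$, that $\mathcal L(\nu)\to\mathcal L^*$, and, by Lemma 2.2, that $x(\nu)\to x^*$. The remaining claims in (c) follow from Theorem 3.1(c) for the penalized problem, since $P_R\ge0$. The maximum in (4.2) exists because a concave function is bounded above by an affine one, while $P_R$ grows quadratically.

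IV. *Infinitely many stages*:
By II, the radii tend to infinity and there is no solution. Let $\pi$ start the stage that follows a stage of radius $R$. Monotonicity and (4.3) show that every subiterate of the new stage satisfies
$$\mathcal L(\nu)\ge\mathcal L(\pi)>\max_{\|z\|\le R}\mathcal L(z).$$
Hence $\mathcal L(\nu)\to\mathcal L^*$. A cluster point would be a solution, so $\|\nu\|\to\infty$. By III, this is the only case in which there is no solution. □

For a rate, we use the following case of [1, Theorems 1 and 3]. Let $G$ be concave, with a maximizer and a $K$-Lipschitz gradient, and let $0<s<1/K$. Then the iterates

$$z_{l+1}=\hat z_l+s\nabla G(\hat z_l),\qquad\hat z_l=z_l+\frac{l-1}{l+3}(z_l-z_{l-1})\tag{4.4}$$

converge to a maximizer, and $\max G-G(z_l)=o(l^{-2})$.

**Corollary 4.2** *Assume that* (H) *holds and that* (2.1) *has a solution. With either of the following solvers, the iterative DASA with radius control stops at a solution or converges to one.*

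(a) *The trial points are the steps of Lemma* 3.2(a) *for $\mathcal L_{B_j}^0-P_R$.*

(b) *Each $\nabla\mathcal L^0_B$ is $K$-Lipschitz, and the trial points are the successive iterates* (4.4) *for $\mathcal L_{B_j}^0-P_R$ with $0<s<1/(K+1)$. The recursion is restarted in each outer iteration and after each deletion.*

*In case* (b), *the dual error of an infinite run after $t$ subiterations in total is $o(t^{-2})$.*

**Proof** The functions $\mathcal L_B-P_R$ and $\mathcal L_B^0-P_R$ have maximizers. By Lemma 3.2 and the result quoted above, both solvers satisfy the hypothesis of Theorem 4.1, and their trial points converge in an infinite outer iteration. In case (b), only finitely many subiterations precede the last restart of (4.4), so the rate follows from (4.2). □

## 5 LPs and linear constraints

Consider the Lagrangian

$$\mathcal L(\lambda,x)=f(x)+\lambda^{\mathsf T}(b-Ax)-\frac\delta2\|\lambda-\mu\|^2,\tag{5.1}$$

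where $f$ is continuously differentiable and strongly convex with modulus $\alpha$, and $\delta\ge0$. When $\delta=0$, we assume that $Ax=b$, $x\ge0$ is feasible. Condition (C) can then fail, for instance when $A$ has dependent rows. The proximal approximations to linear programs (LPs) in [8] correspond to

$$f(x)=c^{\mathsf T}x+\frac\epsilon2\|x-x^0\|^2,\qquad\epsilon>0.\tag{5.2}$$

For (5.2), the right side of (3.1) is simply $\frac\epsilon2\|(-x(\nu,B))_+\|^2$.

Every $\mathcal L_B$ associated with (5.1) has a maximizer. For $\delta>0$ this follows from strong concavity. For $\delta=0$, $\mathcal L_B$ is the dual function of the feasible problem $\min\{f(x):Ax=b,\ x_B\ge0\}$, which has Lagrange multipliers because its constraints are linear. The restriction of $\mathcal L_B$ to a line with direction $g$ has a maximizer for the same reason, with the single equation $g^{\mathsf T}(b-Ax)=0$ in place of $Ax=b$. Thus Theorem 3.1(b) applies without radius control.

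For (5.2), $\mathcal L_B^0$ is quadratic, and the trial points can be generated by conjugate gradients with a positive definite preconditioner that may depend on $B$. We restart the recursion in each outer iteration and after each deletion. If a search direction has zero curvature, we let $\omega_j$ maximize $\mathcal L_{B_j}$ along it.

**Corollary 5.1** *For* (5.1)–(5.2), *with feasibility if $\delta=0$, the iterative DASA with this solver and criterion* (3.1), *where $r_k\to\infty$, stops at a solution after finitely many subiterations in exact arithmetic.*

**Proof** By Theorem 3.1(b), it suffices to show that each outer iteration is finite. If a step has nonzero curvature and no bound is deleted, then $\nu_{j+1}=\omega_j$ by Lemma 2.2(c), and the recursion is undisturbed. Along a direction of zero curvature, $\mathcal L_B^0$ increases strictly, so it cannot agree with $\mathcal L_B$ near a maximizer of $\mathcal L_B$ on that line. By Lemma 2.2(c), such a step causes a deletion.

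Within $m$ steps of a restart, therefore, the outer iteration ends, a bound is deleted, or $\nabla\mathcal L_B(\nu)=0$. In the last case either (3.1) holds, or the gap is zero and $\nabla\mathcal L(\nu)=0$. An outer iteration thus has at most $m(n+1)$ subiterations. □

## 6 DASA with the original criterion

We now extend Theorem 2.1 without changing the algorithm. The use of Hoffman's bound in place of compactness is familiar from the analysis of dual ascent methods; see [14].

**Theorem 6.1** *Assume* (H). *Suppose that either* (C) *holds, or $\mathcal L$ has the form* (5.1) *with $\delta=0$ and feasible constraints. For an infinite run of the original algorithm, let $\pi_l$ be the outer iterates if there are infinitely many, and the subiterates of the last outer iteration otherwise. Then $\mathcal L(\pi_l)\to\mathcal L^*$ and $x(\pi_l)\to x^*$.*

**Proof** In both cases a solution exists, as do the ray maximizers. We first show that $\nabla\mathcal L(\pi_l)\to0$. In an infinite outer iteration, this follows from the failure of (2.2) and the assumption on the solver.

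Suppose instead that there are infinitely many outer iterations. Each $\nabla\mathcal L_B$ is uniformly continuous on the set of points within distance 1 of $\mathcal S$. This follows from compactness in the first case, and from the Lipschitz constant $\|A\|^2/\alpha$ in the second. Given $\eta>0$, there is therefore a length $s>0$ such that, whenever $\|\nabla\mathcal L(\lambda_k)\|\ge\eta$, the ray search gains at least $s\eta/2$. Since $\mathcal L^*<\infty$, this happens only finitely often.

Under (C), the conclusion now follows from compactness and Lemma 2.2. For (5.1), put $x_l=x(\pi_l)$. These points are bounded by (3.6). The vector $\pi_l$ solves the linear system

$$A^{\mathsf T}\pi\le\nabla f(x_l),\quad\text{with equality on the support of }x_l.$$

By Hoffman's bound [12], the distance from the origin to the solution set of a consistent linear system is at most a constant times the residual at the origin, the constant depending only on the matrix. There are finitely many supports, so these systems have solutions $\pi_l'$ that form a bounded sequence.

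The optimality conditions give $x(\pi_l')=x_l$, and so $\nabla\mathcal L(\pi_l')=b-Ax_l\to0$. Hence $x_l\to x^*$ by Lemma 2.2. For large $l$, the support of $x_l$ contains that of $x^*$, and

$$\mathcal L(\pi_l)=f(x_l)+\pi_l^{\mathsf T}A(x^*-x_l)=f(x_l)+\nabla f(x_l)^{\mathsf T}(x^*-x_l)\to f(x^*)=\mathcal L^*.\qquad\square$$

Neither convergence of the entire sequence nor the removal of (C) is possible for the original algorithm in general. The examples below exploit the freedom in the choice of trial points. All their outer iterations are finite, so no condition on the limiting behavior of the solver excludes them. Part (b) builds on the known fact that a convex function can have stationary sequences that are not minimizing [2].

**Proposition 6.2** *For each $\theta\in(0,1)$, each of the following occurs for a twice continuously differentiable Lagrangian that satisfies* (H) *and* (U) *and has a solution, in a run of the original algorithm with infinitely many outer iterations.*

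(a) *Condition* (C) *holds, and the $\lambda_k$ do not converge.*

(b) $\lim_k\mathcal L(\lambda_k)<\mathcal L^*$.

**Proof** We use (3.7) with $\lambda=(p,q,u,w)$ and

$$\psi=(p+q^2)_+^3+\tfrac12u^2+\Theta.$$

In (a), $w\in\mathbf R$ and $\Theta=(\|\lambda\|^2-9)_+^3$, so (C) holds. In (b), $w\in\mathbf R^2$ and $\Theta=\chi(h(w))$, where

$$h(w)=\sqrt{1+\|w\|^2}-w_2,\qquad\chi(t)=\tfrac15\left[(t-1)_+-\arctan\,(t-1)_+\right].$$

In both cases $\psi$ is convex and twice continuously differentiable, and $\mathcal L^*=0$ is attained at the origin. In (b), $\nabla\Theta$ is 1-Lipschitz, since $\|\nabla h\|\le2$, $\|\nabla^2h\|\le1$, and $0\le\chi',\chi''\le\frac15$.

I. *Restart points*:
For small $v>0$, put
$$p=-3v^2,\qquad q=\sqrt{v+3v^2},\qquad\kappa=6v^2q,\qquad u=\pm\kappa.$$
We call $(p,q,u,w)$ a restart point if $w=\pm1$ in case (a), or if $\|\nabla\Theta\|\le\kappa$ in case (b). At such a point,

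$$\nabla\phi=(3v^2,\kappa,\pm\kappa,\nabla_w\Theta),\qquad\nabla\phi_\emptyset=(0,\kappa,\pm\kappa,\nabla_w\Theta),$$

with $\nabla_w\Theta=0$ in (a). Hence $\|\nabla\phi_\emptyset\|\le2\sqrt3\,q\,\|\nabla\phi\|$, and (2.2) holds with $B=\emptyset$ when $v$ is small. We start from a restart point with $\phi\le3$ and show how an outer iteration leads to another one.

II. *The ray search*:
At a restart point, $B_0=\{1\}$. Along $\lambda-s\nabla\phi(\lambda)$, $s\ge0$, the component $p$ stays negative and $u=\pm\kappa(1-s)$. Thus $\phi$ has a minimizer on the ray.

At $s=1$ and for small $v$, the term $(p+q^2)_+^3$ has negative derivative, while $\frac12u^2$ has derivative zero. The derivative of $\Theta$ is zero in (a), and nonpositive in (b) by the Lipschitz bound. Hence the minimizer has $s>1$, and its third component $\bar u$ is nonzero. The bound is retained. Since $\frac12\bar u^2\le3$, we have $s\le1+\sqrt6/\kappa$. In (b), convexity shows that $\Theta$ decreases by at most
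$$s\|\nabla\Theta\|^2\le\kappa^2+\sqrt6\,\kappa.\tag{6.1}$$
Now choose the next parameter $v'$, with associated $p',q',\kappa'$, so small that $q'+\kappa'<|\bar u|/2$.

III. *The choice of $w'$*:
In (a), put $w'=-w$. In (b), suppose that $\Theta>0$ after the ray search; this is ensured in V. We make further subiterations that change only $w$. The level curve $h=t$ is

$$w_2=\frac{1+w_1^2-t^2}{2t},\qquad\text{on which}\qquad\nabla h=\frac{2t\,(w_1,-t)}{1+w_1^2+t^2}.$$

From the current $w$, follow a smooth curve on which $t$ decreases linearly by a small amount while $w_1$ moves to a large value. Its endpoint $w'$ can be made to satisfy $\|\nabla\Theta(w')\|\le\kappa'$, with an arbitrarily small decrease in $\Theta$. On a sufficiently fine inscribed polygon, $\Theta$ decreases along every side. We use the vertices as trial points, and the line search accepts each of them.

Throughout II and III we have $B=\{1\}$ and $\phi>0$. Hence $\nabla\mathcal L_B=\nabla\mathcal L\ne0$, and (2.2) fails.

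IV. *The return to a restart point*:
The next trial point is $\zeta=(0,0,\bar u/2,w')$. The derivative of $\phi$ at $\zeta$ along the incoming segment is $-\bar u^2/4<0$, so the line search accepts $\zeta$. There the bound is deleted. Since $\nabla\phi(\zeta)=\nabla\phi_\emptyset(\zeta)\ne0$, (2.2) still fails.

The last trial point is the restart point $(p',q',\kappa'\operatorname{sign}\bar u,w')$. The derivative of $\phi_\emptyset$ there along the segment from $\zeta$ is
$$\kappa'(q'+\kappa'-|\bar u|/2)<0.$$
This point is also accepted, and the outer iteration ends. All trial points satisfy the required ascent condition for $\mathcal L^0_{B_j}$, because $\psi=\phi$ when $p\le0$.

V. *Conclusion*:
In (a), the last component of $\lambda_k$ alternates between $1$ and $-1$. In (b), start with $\Theta=2$, which is possible by the formulas in III. By (6.1) and III, the parameters can be chosen so that the decreases in $\Theta$ sum to less than 1. Then $\Theta>1$ throughout the run, and $\mathcal L(\lambda_k)\le-1<\mathcal L^*$ for every $k$. □

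To summarize, under (H) the iterative DASA with the gap criterion, radius control, and the solver of Corollary 4.2(a) stops at or converges to a solution exactly when one exists. The bound on outer iterations depends only on $n$ and $d/R_0$. The rate in Corollary 4.2(b) is asymptotic, and we have not bounded the work that precedes the last outer iteration for general Lagrangians.
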